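\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exm}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Inference on Endogenous Time-Varying Parameters:\\ Minimax Rates, an Exact Constant, and the Limits of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on time-varying parameters in linear models when the parameter path may depend on the regression errors. Such dependence does not affect the rate at which the path can be estimated, but it changes what can be tested and which confidence statements can be made. First, if a path of smoothness $\alpha$ may react to past errors, the minimax rate for testing constancy is $T^{-1/2+1/(8\alpha)}$ for $\alpha\ge1/2$ and equals the estimation rate for $\alpha\le 1/2$. This is slower than the classical rate for exogenous paths. Second, in the Gaussian local-level model we find the exact minimax power over Sobolev balls of every integer order, and an explicit test that attains it. Third, confidence sets that are valid at smoothness $\alpha$ are known to adapt up to smoothness $2\alpha$ for exogenous paths. We show that they adapt exactly up to $\max\{\alpha,2\alpha-1/2\}$ if the path may react to past errors, and not at all if the dependence is unrestricted. The random walk is the critical case.
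\end{abstract}

\section{Introduction}

Regression coefficients in economics drift over time, and the shocks that move them are often the shocks that move the outcome. We consider the model
\begin{equation}\label{model}
y_t=x_t'\beta_t+\eps_t,\qquad t=1,\dots,T,
\end{equation}
in which the path $\beta=(\beta_1,\dots,\beta_T)$ of $p\times1$ coefficients is random, has a law that may change with $T$, and need not be independent of the errors. In score-driven models, $\beta_{t+1}$ is a function of $\eps_t$ (Creal, Koopman and Lucas, 2013). In asset pricing, unexpected returns are negatively correlated with revisions of expected returns (P\'astor and Stambaugh, 2009).

Kernel methods for \eqref{model} were developed for smooth nonrandom paths (Robinson, 1989; Cai, 2007; Chen and Hong, 2012) and later for random walks (Giraitis, Kapetanios and Yates, 2014). Nishi (2024) unifies these cases through a smoothness index $\alpha$ and allows any correlation between $\beta$ and the errors. He shows that the bandwidths giving valid confidence intervals depend on $\alpha$, and proposes to choose the bandwidth from the data. His theory does not cover the resulting intervals. This leaves a basic question open: when the path is endogenous, can the data tell us how smooth it is, or even whether it moves?

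We answer this question for three kinds of path: exogenous, predetermined (reacting to past errors only), and unrestricted. There are three contributions.

First, we find the minimax rate for testing constancy (Theorem \ref{thm:rate}). For exogenous paths it is the rate $T^{-2\alpha/(4\alpha+1)}$ of Ingster (1982). For unrestricted paths we show that testing is as hard as estimation. For predetermined paths a new rate appears, with an elbow at the smoothness of the random walk. For Lipschitz paths the three rates are $T^{-2/5}$ (exogenous), $T^{-3/8}$ (predetermined) and $T^{-1/3}$ (unrestricted).

Second, we solve the predetermined problem exactly in the Gaussian local-level model (Theorem \ref{thm:sharp}). This is the counterpart, for signals that react to the noise, of the sharp asymptotics of Ermakov (1990). The optimal test is a weighted sum of sample autocovariances, with a shorter lag window than exogeneity would call for.

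Third, we determine how far a data-driven bandwidth can shorten confidence intervals without invalidating them (Theorem \ref{thm:conf}), and we give a selection rule that attains this limit. Honest intervals at a single date cannot adapt at all (Low, 1997). For coverage over the path as a whole, adaptation from $\alpha$ to $2\alpha$ is possible when the path is nonrandom (Juditsky and Lambert-Lacroix, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006; Cai, Low and Ma, 2014). We show that the upper end falls to $\max\{\alpha,2\alpha-1/2\}$ for predetermined paths and to $\alpha$ for unrestricted ones. In particular, a procedure that allows for a predetermined random walk can never exploit differentiability.

The closest earlier work is Bull (2017), who tests for a semimartingale signal that may depend on past noise. He measures the signal in the supremum norm and obtains the rate familiar from nonparametric regression, up to a logarithm. Our results show that in mean square, where exogenous signals can be detected faster than they can be estimated, the dependence has a polynomial cost. It is also known that a drift can be exactly invisible. Examples are the noncanonical representations of Brownian motion (Jeulin and Yor, 1990) and persistent expected returns that leave realized returns uncorrelated (Campbell, 1991; P\'astor and Stambaugh, 2009). Example \ref{exm:hidden} is a regression version of that construction. We determine how large a \emph{smooth} path can be while remaining hidden. Laurent, Ren\`o and Shi (2022) use autocovariances to detect drift, and Canonne et al.\ (2023) separate adaptive from oblivious adversaries in the different problem of testing with outliers. To our knowledge, the rates for predetermined and unrestricted paths, the exact constant, and the two reduced ranges of adaptation are new. The exogenous results are classical, and we reprove them only so that all three cases are compared in one model.

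Section 2 defines the classes of paths. Section 3 treats testing, and Section 4 treats confidence sets and bandwidth selection. Section 5 lists what remains open. All proofs are in Appendices A and B.

\textbf{Notation}: $|\cdot|$ is the Euclidean norm on $\mathbb R^p$. For a path $b$ and a set of dates $I$, $\|b\|_I^2=\sum_{t\in I}|b_t|^2$, and the subscript is dropped for the full sample. We write $Xb=(x_t'b_t)_{t\le T}$, $\nabla b_t=b_t-b_{t-1}$, and $V(b)=T^{-1}\sum_t|b_t-\bar b|^2$, where $\bar b$ is the time average. $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. $\Phi$ is the standard normal distribution function, and $z_q=\Phi^{-1}(1-q)$. Constants $c,C>0$ may change between lines and depend neither on $T$ nor on the law of $(\beta,\eps)$.

\section{Smoothness and Endogeneity of Time-Varying Parameters}

Fix an integer $m\ge1$. A \emph{polynomial} is an $\mathbb R^p$-valued polynomial in $t$ of degree less than $m$. For an interval of dates $I$, let $e(b,I)$ be the minimum of $\|b-f\|_I$ over polynomials $f$.

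\begin{definition}\label{def:smooth}
Let $0<\alpha\le m$ and $L>0$. The path $\beta$ has \emph{smoothness} $(\alpha,L)$ if, for every $n\le T$ and every family of disjoint intervals $I_1,I_2,\dots$ of at most $n$ dates each,
\[
E\sum_i e(\beta,I_i)^2\le L^2T(n/T)^{2\alpha}.
\]
\end{definition}

Smoothness $(\alpha',L)$ implies smoothness $(\alpha,L)$ for $\alpha\le\alpha'$. When two paths are added, their constants $L$ add, so mixtures of the following examples are covered.

\begin{exm}[Smooth functions and random walks]\label{exm:smooth}
If $E|\beta_t-\beta_s|^2\le L^2(|t-s|/T)^{2\alpha}$ with $\alpha\le1$, then $\beta$ has smoothness $(\alpha,L)$. This is the mean-square form of Nishi's type-a $\mathrm{TVP}(\alpha)$ condition. Lipschitz functions of $t/T$ have $\alpha=1$, and a random walk divided by $\sqrt T$ has $\alpha=1/2$. By Taylor's theorem, H\"older functions of any order $\alpha\le m$ are included.
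\end{exm}

\begin{exm}[Breaks and thresholds]
A path with $k$ jumps of size at most $\bar\delta$, at possibly random dates, has smoothness $(1/2,k\bar\delta)$. A threshold effect of size $LT^{-\alpha}$ has smoothness $(\alpha,L)$.
\end{exm}

\begin{definition}
Let $\eps$ be a martingale difference sequence for a filtration $(\cF_t)_{t=0}^T$. The path is \emph{exogenous} (ex) if it is $\cF_0$-measurable, and \emph{predetermined} (pre) if each $\beta_t$ is $\cF_{t-1}$-measurable. It is \emph{unrestricted} (un) if no condition is imposed.
\end{definition}

Predeterminedness says that the current error has mean zero given past errors and current and past coefficients. It allows $\beta$ to have shocks of its own. The next example shows how much it permits.

\begin{exm}[A hidden autoregression]\label{exm:hidden}
Let $a_t$ be the first entry of $x_t$, let $\kappa>0$ be small, and put $\sigma_t=(1-\kappa a_t^2)^{1/2}$. Take independent $\xi_1\sim N(0,\kappa)$ and $\eta_t\sim N(0,1)$, and set
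\begin{equation}\label{hidden}
\eps_t=\sigma_t\eta_t,\qquad \xi_{t+1}=\sigma_t\xi_t-\kappa a_t\eta_t .
\end{equation}
The coefficient $\xi_t$ is predetermined and has variance $\kappa$. Yet the outcomes $y_t^0=a_t\xi_t+\eps_t$ are exactly i.i.d.\ $N(0,1)$ (Lemma \ref{lem:hidden}). For $\kappa=T^{-1/2}$, the path behaves like a rescaled random walk over spans of up to $\sqrt T$ dates.
\end{exm}

\section{Asymptotics}

\subsection{Assumptions}

\begin{asm}\label{asm:x}
The regressors are nonrandom and $|x_t|\le C_x$. There are $c_x>0$ and $n_0=T^{o(1)}$ such that $\sum_{t\in I}x_tx_t'\ge c_x|I|\,I_p$ for every interval $I$ of at least $n_0$ dates.
\end{asm}

Strictly exogenous random regressors are covered by conditioning. For bounded i.i.d.\ regressors with nonsingular second moment, Hoeffding's inequality gives Assumption \ref{asm:x} almost surely for large $T$, with $n_0=\log^2T$.

\begin{asm}\label{asm:e}
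$\eps_t$ is $\cF_t$-measurable, $E[\eps_t\mid\cF_{t-1}]=0$ and $E[\eps_t^4\mid\cF_{t-1}]\le M$, for a fixed $M\ge3$.
\end{asm}

The error variances are unknown and may vary over time. Both assumptions are maintained throughout. For $\star\in\{\ex,\pre,\un\}$, let $\cP_\star(\alpha,L)$ be the set of laws of $(\beta,\eps)$ for which $\beta$ has smoothness $(\alpha,L)$ and is of type $\star$, relative to a filtration satisfying Assumption \ref{asm:e}. Thus $\cP_\ex\subset\cP_\pre\subset\cP_\un$. Define
\[
\rho_\ex^2(\alpha)=T^{-1+\frac1{4\alpha+1}},\qquad
\rho_\pre^2(\alpha)=T^{-1+\frac1{\max\{4\alpha,\,2\alpha+1\}}},\qquad
\rho_\un^2(\alpha)=T^{-1+\frac1{2\alpha+1}} .
\]
Statements about $\star=\ex$ assume $\alpha>1/4$. Note that $\rho_\un(\alpha)=T^{-\alpha/(2\alpha+1)}$ is the usual estimation rate. It is attainable in all three classes (Lemma \ref{lem:ls}).

\subsection{Minimax rates for testing constancy}

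A test has \emph{level} $q$ if it rejects with probability at most $q$ whenever $\beta$ is a nonrandom constant.

\begin{thm}\label{thm:rate}
Fix $\star\in\{\ex,\pre,\un\}$, $0<\alpha\le m$, $L>0$ and $q\in(0,1/2)$. There are constants $c,C>0$ such that the following hold for all large $T$.
\begin{itemize}
\item[(i)] Some test of level $q$ satisfies
$\displaystyle\sup_{P\in\cP_\star(\alpha,L)}P\big(\text{accept},\ V(\beta)\ge C\rho^2_\star(\alpha)\big)\le q$.
\item[(ii)] Every test of level $q$ satisfies
$\displaystyle\sup_{P\in\cP_\star(\alpha,L)}P\big(\text{accept},\ V(\beta)\ge c\rho^2_\star(\alpha)\big)\ge 1-2q$.
\end{itemize}
\end{thm}

The table gives $\rho_\star(\alpha)$ in the leading cases.
\begin{center}
\begin{tabular}{lccc}
\hline
 & exogenous & predetermined & unrestricted\\ \hline
random walk, $\alpha=1/2$ & $T^{-1/3}$ & $T^{-1/4}$ & $T^{-1/4}$\\
once differentiable, $\alpha=1$ & $T^{-2/5}$ & $T^{-3/8}$ & $T^{-1/3}$\\
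twice differentiable, $\alpha=2$ & $T^{-4/9}$ & $T^{-7/16}$ & $T^{-2/5}$\\ \hline
\end{tabular}
\end{center}

The new exponent has a simple source. A quadratic test statistic built from $\nu$ blocks has noise of order $\sqrt\nu$. It also contains the product of $\eps$ with the smoothed signal, which is not a martingale because smoothing looks ahead. The product of $\eps$ with the \emph{unsmoothed} signal is a martingale when $\beta$ is predetermined. The difference between the two products can be summed over scales, as in Young's (1936) integral. The sum converges when $\alpha>1/2$ and has order $\sqrt T\nu^{1/2-\alpha}$. Balancing it against $\sqrt\nu$ gives $\nu=T^{1/(2\alpha)}$ and $T\rho^2=T^{1/(4\alpha)}$. The matching lower bound comes from a one-sided moving average of Example \ref{exm:hidden}.

\subsection{The exact power envelope}\label{sec:sharp}

Consider the local-level model, $p=1$ and $x_t=1$. Let $\mathcal G$ be the set of laws under which $\beta$ is predetermined and $\eps_t\sim N(0,1)$ is independent of $\cF_{t-1}$. We now place the smoothness restriction on the realized path. For $u,L>0$, define
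\begin{gather}
\rho_T^2=C_m\,L^{\frac1{2m}}u^{1-\frac1{2m}}\,T^{-1+\frac1{4m}},\qquad
C_m=\Big(2m\sin\frac{\pi}{2m}\Big)^{1/2}(2m-1)^{-\frac{2m-1}{4m}},\label{sharp}\\
\mathcal A_T=\Big\{b:\ T^{2m-1}\sum_{t=m+1}^T(\nabla^mb_t)^2\le L^2,\ \ V(b)\ge\rho_T^2\Big\}.\notag
\end{gather}

To describe the optimal test, let $B(s)=\prod_{j=1}^m(s-\lambda_j)$ with $\lambda_j=\exp\{\mathrm i\pi(2j+m-1)/(2m)\}$. This is the Butterworth (1930) polynomial. Let $r$ solve
\[
B(d/dx)\,r=0\ \text{ on }[0,\infty),\qquad r(0)=1,\qquad r'(0)=\dots=r^{(m-1)}(0)=0 .
\]
For $m=1$, $r(x)=e^{-x}$. For $m=2$, $r(x)=e^{-x/\sqrt2}\{\cos(x/\sqrt2)+\sin(x/\sqrt2)\}$. Put
\begin{equation}\label{ell}
\ell=\Big(\frac{u^2T^{2m-1}}{(2m-1)L^2}\Big)^{\frac1{2m}},\qquad N=\lceil\ell\log T\rceil,\qquad
k_j=\frac{r(j/\ell)}{\sum_{i=1}^Nr(i/\ell)},
\end{equation}
\[
S_T=\sum_{j=1}^Nk_j\sum_{t=j+1}^T(y_t-\bar y)(y_{t-j}-\bar y),\qquad \omega_T^2=T\sum_{j=1}^Nk_j^2 .
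\]

\begin{thm}\label{thm:sharp}
Fix an integer $m\ge1$, $u,L>0$ and $q\in(0,1)$.
\begin{itemize}
\item[(i)] Every sequence of tests whose rejection probability at $\beta=0$ is at most $q+o(1)$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{P\in\mathcal G}P(\text{accept},\ \beta\in\mathcal A_T)\ge\Phi(z_q-u).
\]
\item[(ii)] The test that rejects when $S_T>z_q\omega_T$ has limiting rejection probability $q$ at every constant $\beta$, and
\[
\lim_{T\to\infty}\ \sup_{P\in\mathcal G}P(\text{accept},\ \beta\in\mathcal A_T)=\Phi(z_q-u).
\]
\end{itemize}
\end{thm}

For $m=1$ the detection boundary is $\rho_T^2=\sqrt{2uL}\,T^{-3/4}$, and the optimal test discounts autocovariances exponentially over $u\sqrt T/L$ lags. Under exogeneity the optimal window has order $T^{3/5}$.

\begin{rem}
In Theorem \ref{thm:sharp} the error law is known and the alternatives form an ordinary Sobolev ball. The slower rate is therefore due to the dependence alone. The least favorable path is a stationary Gaussian linear filter of past errors. The function $r$ is related to the extremal functions in Kolmogorov-type inequalities on the half-line (Kalyabin, 2004). We derive the properties we need directly.
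\end{rem}

\section{On Bandwidth Selection: Limits and an Optimal Rule}

\subsection{When a rough path looks differentiable}

For nonrandom paths, adaptive inference can be restored by assuming self-similarity, meaning that the path is as rough as its index suggests (e.g., Nickl and Szab\'o, 2016). One might hope that Nishi's notion of a path ``on the boundary'' of $\mathrm{TVP}(\alpha)$ plays the same role. With predetermined paths it does not.

\begin{prop}\label{prop:id}
Let $b$ be nonrandom and bounded, with $|b_t-b_s|\le C|t-s|/T$. Under $P_0$, let $\beta=b$ with i.i.d.\ $N(0,1)$ errors. Under $P_1$, let $\beta_t=b_t+(\xi_t,0,\dots,0)'$ with $(\xi,\eps)$ given by \eqref{hidden} and $\kappa=T^{-1/2}$. Then:
\begin{itemize}
\item[(i)] $y$ has the same law under $P_0$ and $P_1$.
\item[(ii)] Under $P_1$, $\max_{|j-t|\le n}|\beta_j-\beta_t|=O_p((n/T)^{1/2})$ for all sequences $t$ and $n$, and the exponent $1/2$ cannot be increased.
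\item[(iii)] If a data-based set $\mathcal C_t$ satisfies $\sup_{z\in\mathcal C_t}|z-b_t|=o_p(T^{-1/4})$ under $P_0$, then $P_1(\beta_t\in\mathcal C_t)\to0$.
\end{itemize}
\end{prop}

So a path on the boundary of $\mathrm{TVP}(1/2)$ can generate exactly the same data as a Lipschitz path. Any bandwidth rule that improves on the random-walk rate for the second has limiting coverage zero for the first, at every date. This does not contradict the results of Nishi (2024), which take an admissible bandwidth as given.

\subsection{The range of adaptation}

Intervals $\mathcal C_1,\dots,\mathcal C_T$ for the first coefficient are \emph{honest} over a class of laws if $T^{-1}\sum_tP(\beta_{t,1}\in\mathcal C_t)\ge1-q$ for every $P$ in the class. This is weaker than coverage at each date, so the lower bounds below also apply to pointwise intervals. The \emph{length} under $P$ is $T^{-1}\sum_tE|\mathcal C_t|$.

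\begin{thm}\label{thm:conf}
Fix $\star\in\{\ex,\pre,\un\}$, $0<\alpha\le\alpha'\le m$, $L>0$ and $q\in(0,1/2)$. The following hold for all large $T$.
\begin{itemize}
\item[(i)] There are an estimator $\tilde\beta$ and a radius $\hat R$, not depending on $\alpha'$, such that
\[
\inf_{P\in\cP_\star(\alpha,L)}P\big(\|\tilde\beta-\beta\|^2\le T\hat R^2\big)\ge1-q,\qquad
\sup_{P\in\cP_\star(\alpha',L)}E\hat R^2\le C\{\rho_\star^2(\alpha)+\rho_\un^2(\alpha')\}.
\]
If $\beta$ is a nonrandom constant, then $E\hat R^2\le C\rho_\star^2(\alpha)$.
\item[(ii)] Let intervals be honest over $\cP_\star(\alpha,L)$. Their length is at least $c\rho_\star(\alpha)$ at \emph{every} nonrandom path of smoothness $(\alpha,L/2)$ with i.i.d.\ $N(0,1)$ errors. Their maximal length over $\cP_\star(\alpha',L)$ is at least $c\rho_\un(\alpha')$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:range}
Intervals that are honest over $\cP_\star(\alpha,L)$ and have length $O(T^{-\alpha'/(2\alpha'+1)})$ uniformly over $\cP_\star(\alpha',L)$ exist if and only if
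\[
\alpha'\le 2\alpha\quad(\ex),\qquad \alpha'\le\max\{\alpha,\,2\alpha-\tfrac12\}\quad(\pre),\qquad \alpha'=\alpha\quad(\un).
\]
\end{cor}

Under exogeneity, a researcher who guards against random walks can still attain the Lipschitz rate. One who guards against Lipschitz paths can attain the rate of the conventional $T^{-1/5}$ bandwidth. With predetermined paths the first researcher gains nothing from the data. The second can go as far as $\alpha'=3/2$, the rate of a $T^{-1/4}$ bandwidth, and no further.

\subsection{A rule that attains the limit}\label{sec:algo}

The \emph{blocks of level $j$} are the sets $\{t:(i-1)T2^{-j}<t\le iT2^{-j}\}$ for $i\le2^j$. They correspond to the bandwidth $2^{-j}$. Let $\mathcal S_j$ be the space of paths that are polynomial on each such block, let $\Pi_j$ be the orthogonal projection of $\mathbb R^T$ onto $X\mathcal S_j$, and let $\hat\beta^j\in\mathcal S_j$ be the least squares fit.

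When $\rho_\star(\alpha)=\rho_\un(\alpha)$, a fixed level is optimal. In the remaining cases, $\star=\ex$ or $\star=\pre$ with $\alpha>1/2$, we use the following rule.

\begin{algo}\label{algo}
Put $D=T\rho^2_\star(\alpha)$, $J_0=\lceil\log_2D\rceil$ and $K=2J_0$. Let $H$ be the first block of level $J_0$, and let $G$ be the set of remaining dates.
\begin{enumerate}
\item For $J_0\le J\le K$, define $\tilde\beta^J$ on each level-$J$ block in $G$ by extrapolating the least squares polynomial of the \emph{preceding} block. Let $v^J_t=y_t-x_t'\tilde\beta^J_t$.
\item Compute $U_J=\sum_{s,t\in G,\ s\ne t}(\Pi_K)_{st}\,v_s^Jv_t^J$, and let $\hat J$ minimize $U_J$.
\item Set $\tilde\beta=\tilde\beta^{\hat J}$ on $G$ and $\tilde\beta=\hat\beta^K$ on $H$. Set $\hat R^2=C_1(\max\{U_{\hat J},0\}+D)/T$, where $C_1$ is a large constant depending on $(m,p,\alpha,L,q,M,c_x,C_x)$.
\end{enumerate}
\end{algo}

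Estimating the loss by a $U$-statistic follows Robins and van der Vaart (2006). Their sample splitting is not available here, because errors in one part of the sample move the coefficients in the other. Real-time prediction in Step 1 takes its place.

\section{Conclusion}

Endogeneity of a parameter path is harmless for the rate of estimation and costly for inference. We found this cost for tests of constancy and for adaptive confidence sets, and we found the exact constant for testing in the Gaussian local-level model. For predetermined paths, the advantage of testing over estimation and the possibility of adaptation both vanish exactly at the smoothness of the random walk.

The results are asymptotic, and we have not studied finite-sample performance. We have not optimized $C_1$. We do not treat lagged dependent regressors, and the exact constant is proved only for $x_t=1$ and integer smoothness.

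\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Bull, A. D. (2017). Semimartingale detection and goodness-of-fit tests. \emph{Ann. Statist.} 45.
\item Butterworth, S. (1930). On the theory of filter amplifiers. \emph{Experimental Wireless} 7.
\item Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. \emph{Ann. Statist.} 34.
\item Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} 109.
\item Cai, Z. (2007). Trending time-varying coefficient time series models with serially correlated errors. \emph{J. Econometrics} 136.
\item Campbell, J. Y. (1991). A variance decomposition for stock returns. \emph{Economic Journal} 101.
\item Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing. arXiv:2307.10273.
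\item Chen, B. and Hong, Y. (2012). Testing for smooth structural changes in time series models via nonparametric regression. \emph{Econometrica} 80.
\item Creal, D., Koopman, S. J. and Lucas, A. (2013). Generalized autoregressive score models with applications. \emph{J. Appl. Econometrics} 28.
\item Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. \emph{Proc. Natl. Acad. Sci.} 53.
\item Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Giraitis, L., Kapetanios, G. and Yates, T. (2014). Inference on stochastic time-varying coefficient models. \emph{J. Econometrics} 179.
\item Ingster, Yu. I. (1982). Minimax nonparametric detection of signals in white Gaussian noise. \emph{Probl. Inf. Transm.} 18.
\item Jeulin, T. and Yor, M. (1990). Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires. \emph{S\'eminaire de Probabilit\'es} XXIV.
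\item Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. \emph{Math. Methods Statist.} 12.
\item Kalyabin, G. A. (2004). Sharp constants in inequalities for intermediate derivatives (the Gabushin case). \emph{Funct. Anal. Appl.} 38.
\item Laurent, S., Ren\`o, R. and Shi, S. (2022). Realized drift. Working paper.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.
\item Nickl, R. and Szab\'o, B. (2016). A sharp adaptive confidence ball for self-similar functions. \emph{Stochastic Process. Appl.} 126.
\item Nishi, M. (2024). Estimating time-varying parameters of various smoothness in linear models via kernel regression. arXiv:2406.14046.
\item P\'astor, L. and Stambaugh, R. F. (2009). Predictive systems: living with imperfect predictors. \emph{J. Finance} 64.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.
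\item Robinson, P. M. (1989). Nonparametric estimation of time-varying parameters. In \emph{Statistical Analysis and Forecasting of Economic Structural Change}. Springer.
\item Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67.
\end{list}}

\section*{Appendix A: Proofs of the Rate Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $T$ is large. We use Newton's formula, which follows by summing $m$ times: for $j\ge1$,
\begin{equation}\label{newton}
b_{s+j}=\sum_{i=0}^{m-1}\binom{j+i-1}{i}\nabla^ib_s+\sum_{v=1}^j\binom{j-v+m-1}{m-1}\nabla^mb_{s+v}.
\end{equation}
The first sum is a polynomial in $j$, and the weights in the second add up to at most $j^m$. Hence, for an interval $I$ of at most $n$ dates,
\begin{equation}\label{taylor}
E\,e(\beta,I)^2\le|I|\,n^{2m}\sup_tE|\nabla^m\beta_t|^2 .
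\end{equation}

\begin{lem}\label{lem:poly}
Let $I$ be an interval of $n\ge m$ dates and let $f$ be a polynomial.
(a) $|\nabla^if_t|\le Cn^{-i-1/2}\|f\|_I$ for $0\le i\le m$ and all $t$ within distance $3n$ of $I$.
(b) If $n\ge Cn_0$, then $\|f\|_I\le C\|Xf\|_I$.
\end{lem}
\begin{proof}
(a) Write $I=\{t_0+1,\dots,t_0+n\}$ and $f_t=\sum_{k<m}\gamma_k((t-t_0)/n)^k$. The matrix $(n^{-1}\sum_{j\le n}(j/n)^{k+l})_{k,l<m}$ is positive definite and converges to the Hilbert matrix. So $|\gamma_k|\le Cn^{-1/2}\|f\|_I$, which gives (a).

(b) Split $I$ into intervals of between $n_0$ and $2n_0$ dates, and let $f^*$ equal the initial value of $f$ on each. By (a), $\|f-f^*\|_I\le C(n_0/n)\|f\|_I$. Assumption \ref{asm:x} gives $\|Xf^*\|_I^2\ge c_x\|f^*\|_I^2$. The triangle inequality completes the proof.
\end{proof}

Let $e_j$ be the distance from $\beta$ to $\mathcal S_j$. It vanishes when $2^j\ge T$, and under smoothness $(\alpha,L)$
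\begin{equation}\label{ej}
\|(I_T-\Pi_j)X\beta\|\le C_xe_j,\qquad Ee_j^2\le CT2^{-2\alpha j}.
\end{equation}
The errors are uncorrelated with bounded variances, so
\begin{equation}\label{rank}
E\|\Pi\eps\|^2\le C\operatorname{rank}\Pi\quad\text{for every nonrandom orthogonal projection }\Pi .
\end{equation}
The spaces $\mathcal S_j$ are nested, and $\Pi_j$ is block diagonal with rank at most $pm$ on each block.

\begin{lem}\label{lem:ls}
Let $T2^{-j}\ge Cn_0$, and let $A$ be a union of $\nu$ blocks of level $j$. Under every law in $\cP_\un(\alpha,L)$,
$E\|\hat\beta^j-\beta\|_A^2\le C(\nu+T2^{-2\alpha j})$.
\end{lem}
\begin{proof}
Let $b\in\mathcal S_j$ be closest to $\beta$. Then $X(\hat\beta^j-b)=\Pi_j\{X(\beta-b)+\eps\}$. Lemma \ref{lem:poly}(b) gives $\|\hat\beta^j-\beta\|_A\le C(e_j+\|\Pi_j\eps\|_A)$. Apply \eqref{ej} and \eqref{rank}.
\end{proof}

\begin{lem}\label{lem:U}
In the setting of Algorithm \ref{algo}, let $P\in\cP_\star(\alpha,L)$. Write $\Pi=\Pi_K$ and $\delta^J_t=x_t'(\beta_t-\tilde\beta_t^J)$ for $t\in G$.
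\begin{itemize}
\item[(a)] $\max_t\Pi_{tt}\le1/2$, $Ee_K^2\le CD$, and $\|\beta-\tilde\beta^J\|_G\le C(\|\delta^J\|_G+e_K)$.
\item[(b)] There is a variable $W$, not depending on $J$, with $E|W|\le CD$ and
\[
U_J=\sum_{t\in G}(1-\Pi_{tt})(\delta_t^J)^2+2Z_J+W,\qquad Z_J=\sum_{t\in G}(1-\Pi_{tt})\delta^J_t\eps_t .
\]
\item[(c)] If $\beta$ has smoothness $(\alpha',L)$, then $E\|\delta^J\|_G^2\le C(2^J+T2^{-2\alpha'J})$. The second term is absent if $\beta$ is constant.
\end{itemize}
\end{lem}
\begin{proof}
(a) We have $2^K\asymp D^2$, so blocks of level $K$ have length of order $T/D^2$, a positive power of $T$. The leverage $\Pi_{tt}$ is the maximum of $(x_t'f_t)^2/\|Xf\|_I^2$ over polynomials $f$, where $I$ is the block of $t$. It is $O(D^2/T)$ by Lemma \ref{lem:poly}. By \eqref{ej}, $Ee_K^2\le CTD^{-4\alpha}$, which is $O(1)$ for $\star=\pre$ and $O(D)$ for $\star=\ex$. For the last claim, let $b\in\mathcal S_K$ be closest to $\beta$, and apply Lemma \ref{lem:poly}(b) to $b-\tilde\beta^J$ on each level-$K$ block in $G$.

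(b) Restrict all vectors and matrices to $G$, which is a union of blocks at every level $j\ge J_0$. Since $\tilde\beta^J$ is polynomial on level-$K$ blocks, $\mu:=(I_T-\Pi)X\beta=(I_T-\Pi)\delta^J$ for every $J$. Thus $\|\Pi\delta^J\|^2=\|\delta^J\|^2-\|\mu\|^2$ and $\eps'\Pi\delta^J=\eps'\delta^J-\eps'\mu$. Substituting $v^J=\delta^J+\eps$ in $U_J$ gives the stated identity with
\[
W=-\|\mu\|^2-2\eps'\mu+2\sum_t\eps_t\sum_{s<t}\Pi_{st}\eps_s .
\]
The first term has mean at most $CD$ in absolute value, by (a). The last is a martingale with second moment at most $C\|\Pi\|_F^2\le C2^K\le CD^2$. If $\beta$ is exogenous, then $\mu$ is $\cF_0$-measurable and $E(\eps'\mu)^2\le CE\|\mu\|^2\le CD$.

Now let $\beta$ be predetermined and $\alpha>1/2$. We have the finite sum $\mu=\sum_{j\ge K}(\Pi_{j+1}-\Pi_j)X\beta$, in which each $\Pi_{j+1}-\Pi_j$ is a projection of rank at most $C2^j$. By the Cauchy--Schwarz inequality, \eqref{ej} and \eqref{rank},
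\[
E|\eps'\mu|\le\sum_{j\ge K}E\big[\|(\Pi_{j+1}-\Pi_j)\eps\|\,C_xe_j\big]
\le C\sqrt T\sum_{j\ge K}2^{j(1/2-\alpha)}\le C\sqrt T\,D^{1-2\alpha}=CD .
\]

(c) Let $I$ be a level-$J$ block in $G$ and $I^-$ its predecessor. Let $f$ attain $e(\beta,I^-\cup I)$, and let $\hat f$ be the least squares polynomial on $I^-$. Lemma \ref{lem:poly} gives
\[
\|\hat f-f\|_I\le C\|X(\hat f-f)\|_{I^-}\le C\{e(\beta,I^-\cup I)+\|\Pi_J\eps\|_{I^-}\}.
\]
So $\|\delta^J\|_I$ obeys the same bound. The sets $I^-\cup I$ form two families of disjoint intervals. Square, sum over $I$, and use Definition \ref{def:smooth} and \eqref{rank}.
\end{proof}

We turn to the lower bounds. Write $\mathrm{TV}(y)$ for the total variation distance between the law of $y$ and $N(0,I_T)$.

\begin{lem}\label{lem:gauss}
(a) If $y\sim N(0,I_T+\Delta)$ with $\|\Delta\|_F\le1/2$, then $\mathrm{TV}(y)\le\|\Delta\|_F/2$.
(b) For centered random vectors $z,w$ with $E\|w\|^2=\epsilon^2$,
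\[
\|\operatorname{Cov}(z+w)-\operatorname{Cov}(z)\|_F\le2\epsilon\|\operatorname{Cov}(z)\|_{\rm op}^{1/2}+\epsilon^2 .
\]
\end{lem}
\begin{proof}
(a) In terms of the eigenvalues $\lambda$ of $\Delta$, the Kullback--Leibler divergence is $\frac12\sum\{\lambda-\log(1+\lambda)\}\le\frac12\|\Delta\|_F^2$. Apply Pinsker's inequality.
(b) For each $t$, $\|E[zw_t]\|^2\le\|\operatorname{Cov}(z)\|_{\rm op}Ew_t^2$. Also $\|\operatorname{Cov}(w)\|_F\le\operatorname{tr}\operatorname{Cov}(w)=\epsilon^2$.
\end{proof}

\begin{lem}\label{lem:hidden}
In \eqref{hidden}, let $\kappa\to0$ and $T\kappa\to\infty$.
(a) The $y_t^0$ are i.i.d.\ $N(0,1)$, and $\xi_t\sim N(0,\kappa)$.
(b) $E(\xi_t-\xi_s)^2\le2\kappa\min\{1,C_x^2\kappa|t-s|\}$.
(c) $V(\xi)/\kappa\to1$ in probability.
\end{lem}
\begin{proof}
The map $(\xi_t/\sqrt\kappa,\eta_t)\mapsto(y^0_t,\xi_{t+1}/\sqrt\kappa)$ is orthogonal, because $\sigma_t^2+\kappa a_t^2=1$. By induction, $(y_1^0,\dots,y_t^0,\xi_{t+1}/\sqrt\kappa)$ is standard normal. This proves (a).

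For $s<t$, the correlation of $\xi_s$ and $\xi_t$ is $\prod_{i=s}^{t-1}\sigma_i$. It is nonnegative and at least $1-C_x^2\kappa(t-s)$, which proves (b). By Assumption \ref{asm:x},
\begin{equation}\label{corr}
\prod_{i=s}^{t-1}\sigma_i\le\exp\{-c_x\kappa(t-s)/2\}\qquad\text{for }t-s\ge n_0 .
\end{equation}
Each row of the correlation matrix therefore sums to $O(n_0+1/\kappa)=o(T)$. Hence $E\bar\xi^2=o(\kappa)$ and $\operatorname{Var}(T^{-1}\|\xi\|^2)=o(\kappa^2)$, which proves (c).
\end{proof}

\begin{lem}\label{lem:alt}
For each $\star$ and $\zeta\in(0,1/2)$ there is $c>0$ such that, for large $T$, some $Q\in\cP_\star(\alpha,L/2)$ satisfies, with $\rho=\rho_\star(\alpha)$,
\[
\mathrm{TV}(y)\le\zeta,\qquad Q\big(V(\beta)\ge c^2\rho^2\big)\ge1-\zeta,\qquad \frac1T\sum_tQ\big(|\beta_{t,1}|\ge c\rho\big)\ge1-\zeta .
\]
\end{lem}
\begin{proof}
Only the first coordinate of $\beta$ will be nonzero, so we treat $\beta_t$ as a scalar. Below, $c_0$ is a sufficiently small constant.

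\emph{Predetermined paths, $\alpha\le1/2$.} Take \eqref{hidden} with $\kappa=c_0\rho^2$, $\cF_t=\sigma(\xi_1,\eta_1,\dots,\eta_t)$ and $\beta=\xi$. Then $\mathrm{TV}(y)=0$. Lemma \ref{lem:hidden}(b) gives
\[
E(\xi_t-\xi_s)^2\le2\kappa(C_x^2\kappa|t-s|)^{2\alpha}=Cc_0^{1+2\alpha}(|t-s|/T)^{2\alpha}.
\]
So $\beta$ has the required smoothness by Example \ref{exm:smooth}. The other two claims follow from Lemma \ref{lem:hidden}(a) and (c).

\emph{Predetermined paths, $\alpha>1/2$.} Take the same $\kappa$ and filtration, and put $\xi_t=\xi_1$ for $t\le0$. Let $\ell=\lceil T^{1-1/(2\alpha)}\rceil$, so that
\[
T\kappa^2\ell\le2c_0^2,\qquad \kappa\ell\to0,\qquad \kappa\ell^{1/2-\alpha}\le c_0T^{-\alpha}.
\]
Let $\beta$ be the result of applying $m$ times to $\xi$ the one-sided average $b_t\mapsto\ell^{-1}\sum_{j=0}^{\ell-1}b_{t-j}$. This path is predetermined.

The difference $\nabla^m\beta$ is $\ell^{-m}$ times the $m$th difference of $\xi$ at lag $\ell$. So $E(\nabla^m\beta_t)^2\le C\kappa^2\ell^{1-2m}$ by Lemma \ref{lem:hidden}(b). The same lemma gives $E(\beta_t-\beta_s)^2\le C\kappa^2|t-s|$. Use the first bound and \eqref{taylor} when $n\le\ell$, and the second when $n>\ell$. For $|I|\le n$ this gives
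\[
|I|^{-1}E\,e(\beta,I)^2\le C\kappa^2\ell\min\{(n/\ell)^{2m},\,n/\ell\}\le C\kappa^2\ell\,(n/\ell)^{2\alpha}\le Cc_0^2(n/T)^{2\alpha}.
\]
This is the required smoothness.

Next, $\beta_t$ is an average of $\xi_{t-j}$ over $0\le j<m\ell$, so $E(\beta_t-\xi_t)^2\le C\kappa^2\ell=o(\kappa)$. The last two claims thus carry over from $\xi$ to $\beta$. Finally, $y_t=y^0_t+a_t(\beta_t-\xi_t)$ is Gaussian and $E\|y-y^0\|^2\le CT\kappa^2\ell\le Cc_0^2$. Lemma \ref{lem:gauss} gives $\mathrm{TV}(y)\le\zeta$.

\emph{Unrestricted and exogenous paths.} Let the errors be i.i.d.\ $N(0,1)$. Fix a smooth $\phi$ that is positive on $(0,1)$ and zero elsewhere. For an integer $\nu$ with $\nu\to\infty$ and $T/(\nu n_0)\to\infty$, put $\phi_i(t)=\phi(\nu t/T-i+1)$ and $w_i=(a_t\phi_i(t))_{t\le T}$ for $i\le\nu$. The $w_i$ are orthogonal, and $\|w_i\|^2\asymp T/\nu$ by Assumption \ref{asm:x}. Set
\begin{equation}\label{bumps}
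\beta_t=\sum_{i=1}^\nu\gamma_i\,\phi_i(t)/\|w_i\|,\qquad \gamma_i\ \text{i.i.d.}\ N(0,\tau).
\end{equation}
Then $E\beta_t^2\le C\tau\nu/T$ and $E(\nabla^m\beta_t)^2\le C(\tau\nu/T)(\nu/T)^{2m}$. By \eqref{taylor}, for $|I|\le n$,
\[
|I|^{-1}E\,e(\beta,I)^2\le C(\tau\nu/T)\min\{1,(n\nu/T)^{2m}\}\le C(\tau\nu^{2\alpha+1}/T)(n/T)^{2\alpha}.
\]
So $\beta$ has smoothness $(\alpha,L/2)$ if $\tau\nu^{2\alpha+1}/T$ is a small enough constant.

Moreover, $\|\beta\|^2\ge C_x^{-2}\sum_i\gamma_i^2$ and $E\bar\beta^2\le C\tau/T$, so $V(\beta)\ge c\tau\nu/T$ with probability tending to one. Each $\beta_t$ is normal, and for small $c$ its variance exceeds $c\tau\nu/T$ at all but a fraction $\zeta/2$ of the dates. The last two claims therefore hold whenever $\tau\nu/T\asymp\rho^2$.

For $\star=\un$, take $\nu=\lfloor c_0T^{1/(2\alpha+1)}\rfloor$ and $\gamma_i=-2w_i'\eps/\|w_i\|$, so that $\tau=4$. Then $y$ is an orthogonal reflection of $\eps$, and $\mathrm{TV}(y)=0$. For $\star=\ex$, take $\nu=\lfloor c_0T^{2/(4\alpha+1)}\rfloor$ and $\tau=\zeta\nu^{-1/2}$, with $\gamma$ independent of $\eps$. Then $\|\operatorname{Cov}(y)-I_T\|_F=\zeta$, and Lemma \ref{lem:gauss}(a) applies.
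\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conf}]
(i) Suppose $\rho_\star(\alpha)=\rho_\un(\alpha)$. Take $\tilde\beta=\hat\beta^j$ with $2^j\asymp T^{1/(2\alpha+1)}$, and $\hat R=C\rho_\un(\alpha)$. The claims follow from Lemma \ref{lem:ls} and Markov's inequality.

Otherwise use Algorithm \ref{algo}. Each $\delta_t^J$ is $\cF_{t-1}$-measurable, so $Z_J$ is a martingale whose conditional variances sum to at most $\sqrt M\|\delta^J\|^2_G$. Dubins and Savage (1965) show that a martingale $Z$ started at zero, with conditional variances summing to $\langle Z\rangle$, satisfies $P(Z\ge a\langle Z\rangle+x)\le1/(1+ax)$ for $a,x>0$. Take $a=1/(8\sqrt M)$ and $x=D$. With probability $1-O(D^{-1}\log T)$,
\[
|Z_J|\le\|\delta^J\|_G^2/8+D\qquad\text{for all }J_0\le J\le K .
\]
On this event Lemma \ref{lem:U} gives $\|\delta^J\|_G^2\le4(U_J+2D+|W|)$ for all $J$, and hence
\[
\|\tilde\beta-\beta\|^2\le C\big(\max\{U_{\hat J},0\}+D+|W|+e_K^2+\|\hat\beta^K-\beta\|_H^2\big).
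\]
The set $H$ consists of $2^{J_0}\le2D$ blocks of level $K$. By Lemmas \ref{lem:ls} and \ref{lem:U}, the last three terms have mean at most $CD$. So they are at most $CD/q$ with probability $1-q/2$. This proves coverage for large $C_1$.

For the radius, Lemma \ref{lem:U}(b) gives $E\max\{U_J,0\}\le C(E\|\delta^J\|_G^2+D)$ for each $J$. Since $T^{1/(2\alpha'+1)}\le D^2$, we may choose $J\in[J_0,K]$ with $2^J\asymp\max\{D,T^{1/(2\alpha'+1)}\}$. Now apply Lemma \ref{lem:U}(c). For constant $\beta$, choose $J=J_0$.

(ii) Let $P_b$ be the law with the nonrandom path $b$ and i.i.d.\ $N(0,1)$ errors. Take $Q$ from Lemma \ref{lem:alt} with $\zeta=(1-2q)/6$, and let $Q_b$ be obtained by adding $b$ to its path. Both $P_b$ and $Q_b$ lie in $\cP_\star(\alpha,L)$, and their laws of $y$ are within $\zeta$ in total variation. On average over $t$, the events
\[
\beta_{t,1}\in\mathcal C_t,\qquad b_{t,1}\in\mathcal C_t,\qquad|\beta_{t,1}-b_{t,1}|\ge c\rho_\star(\alpha)
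\]
have $Q_b$-probabilities at least $1-q$, $1-q-\zeta$ and $1-\zeta$. Together they imply $|\mathcal C_t|\ge c\rho_\star(\alpha)$. The average $P_b$-probability of this last event is therefore at least $1-2q-3\zeta=(1-2q)/2$. This proves the first bound.

For the second, take \eqref{bumps} with $\tau=1$, $\gamma$ independent of $\eps$, and $\nu=\lfloor c_0T^{1/(2\alpha'+1)}\rfloor$. This law lies in $\cP_\ex(\alpha',L)$. Given $y$, each $\gamma_i$ is normal with variance $1/2$. So at three quarters of the dates, $\beta_{t,1}$ is conditionally normal with standard deviation at least $c\rho_\un(\alpha')$. At those dates $P(\beta_{t,1}\in\mathcal C_t)\le E|\mathcal C_t|/\{c\rho_\un(\alpha')\}$. Average coverage exceeds $1/2$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) Take the ball of Theorem \ref{thm:conf}(i) with $q/2$ in place of $q$, so that $E\hat R^2\le C_0\rho_\star^2(\alpha)$ for constant $\beta$. Reject if $\hat R^2>2C_0\rho_\star^2(\alpha)/q$ or if the ball contains no constant path. Under the null, each event has probability at most $q/2$. If the test accepts and the ball contains $\beta$, then $V(\beta)\le4\hat R^2\le8C_0\rho_\star^2(\alpha)/q$. The ball misses $\beta$ with probability at most $q/2$.

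(ii) Take $Q$ from Lemma \ref{lem:alt} with $\zeta=q/2$. The test accepts with $Q$-probability at least $1-q-\zeta$, and $Q(V(\beta)\ge c^2\rho_\star^2(\alpha))\ge1-\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}]
From the ball with coverage $1-q/2$, form $\mathcal C_t=\tilde\beta_{t,1}\pm\hat R\sqrt{2/q}$. When the ball contains $\beta$, these intervals miss at most a fraction $q/2$ of the dates, so they are honest. By Theorem \ref{thm:conf}, with $b=0$ in part (ii), the smallest maximal length over $\cP_\star(\alpha',L)$ has exact order $\rho_\star(\alpha)+\rho_\un(\alpha')$. The stated conditions are equivalent to $\rho_\star(\alpha)\le\rho_\un(\alpha')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Part (i) is Lemma \ref{lem:hidden}(a). By Lemma \ref{lem:hidden}(b), $E(\xi_t-\xi_s)^2\le C|t-s|/T$. The Sudakov--Fernique comparison with Brownian motion gives $E\max_{|j-t|\le n}|\xi_j-\xi_t|\le C(n/T)^{1/2}$. For $n=\lceil\sqrt T\rceil$, \eqref{corr} shows that an increment of $\xi$ over $n$ dates has variance at least $cn/T$, while that of $b$ has size $O(n/T)$. This proves (ii). By (i), the bound on $\mathcal C_t$ in (iii) also holds under $P_1$. There $T^{1/4}(\beta_{t,1}-b_{t,1})\sim N(0,1)$, which proves (iii).
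\end{proof}

\section*{Appendix B: Proof of the Exact Power Envelope}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Write $\theta=1/\sin(\pi/2m)$, $A_0=\int_0^\infty r^2$ and $A_m=\int_0^\infty(r^{(m)})^2$.

\begin{lem}\label{lem:r}
The function $r$ and its derivatives decay exponentially, and
\[
\int_0^\infty r=\theta,\qquad A_m=\frac{\theta}{2m},\qquad A_0=\frac{(2m-1)\theta}{2m},\qquad
\int_x^\infty\frac{(z-x)^{m-1}}{(m-1)!}\,r(z)\,dz=-r^{(m)}(x).
\]
\end{lem}
\begin{proof}
The roots satisfy $\operatorname{Re}\lambda_j=-\sin\{(2j-1)\pi/2m\}<0$ and $\lambda_j^{2m}=(-1)^{m-1}$. Hence $r$ decays exponentially, $r=(-1)^{m-1}r^{(2m)}$, $B(0)=1$, and $|B(\mathrm ix)|^2=1+x^{2m}$. The last identity of the lemma follows by integrating by parts.

The Laplace transforms of $r$ and $r^{(m)}$ are $\{1-1/B(s)\}/s$ and $-s^{m-1}/B(s)$. So
\[
\int_0^\infty r=B'(0)=\sum_{j=1}^m\sin\frac{(2j-1)\pi}{2m}=\theta,\qquad
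A_m=\frac1\pi\int_0^\infty\frac{x^{2m-2}}{1+x^{2m}}\,dx=\frac\theta{2m}.
\]
Finally, integrate $A_m$ by parts $m-1$ times. The boundary terms vanish, and $r^{(2m-1)}(x)=(-1)^m\int_x^\infty r$. Thus $A_m=-\int_0^\infty r'(x)\int_x^\infty r(z)\,dz\,dx=\theta-A_0$.
\end{proof}

Substituting these values in \eqref{sharp} and \eqref{ell} gives
\begin{equation}\label{calib}
T\rho_T^4\,\ell A_0=u^2,\qquad T^{2m}\rho_T^4\,\ell^{1-2m}A_m=L^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Take $u'>u$ and $L'<L$ with $(L')^{1/2m}(u')^{1-1/2m}>L^{1/2m}u^{1-1/2m}$. In this proof, $\kappa$ and $\ell$ denote the values of $\rho_T^2$ and $\ell$ at $(u',L')$. Then $\kappa/\rho_T^2$ is a constant larger than one, $\kappa\ell\to0$, and \eqref{calib} holds with $(\kappa,u',L')$ in place of $(\rho_T^2,u,L)$.

Let $(\xi_t)_{t\in\mathbb Z}$ be the stationary solution of $\xi_{t+1}=\sigma\xi_t-\kappa\eta_t$, where $\sigma=\sqrt{1-\kappa}$ and the $\eta_t$ are i.i.d.\ $N(0,1)$. By Lemma \ref{lem:hidden}(a), the $y^0_t=\xi_t+\sigma\eta_t$ are i.i.d.\ $N(0,1)$. Extend $r$ by the value $1$ to $x<0$, write $r_j=r(j/\ell)$ and $w_j=r_j-r_{j+1}$, and set
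\[
\eps_t=\eta_t,\qquad \beta_t=\sum_{j\ge0}w_j\xi_{t-j}=\xi_t-\sum_{j\ge1}r_j\nabla\xi_{t-j+1}.
\]
This defines a law $Q\in\mathcal G$ with $\cF_t=\sigma(\eta_s:s\le t)$.

\emph{The path lies in $\mathcal A_T$.} For $|z|=1$ we have $|1-\sigma z|^2\ge\sigma|1-z|^2$. So the spectral density of $\nabla\xi$ is at most $\kappa^2/\sigma$ times that of $\eta$. It follows that $E(\beta_t-\xi_t)^2\le C\kappa^2\ell=o(\kappa)$, and Lemma \ref{lem:hidden}(c) gives $V(\beta)/\kappa\to1$ in probability.

Next, $\nabla^m\beta$ is the convolution of $\nabla\xi$ with $(\nabla^{m-1}w)_j=-\nabla^mr_{j+1}$. The extended $r$ has a Lipschitz derivative of order $m-1$. Hence $\ell^m\nabla^mr_{j+1}$ is a weighted average of $r^{(m)}$ over $[(j+1-m)/\ell,(j+1)/\ell]$, and
\[
\sum_j(\nabla^mr_j)^2\sim\ell^{1-2m}A_m,\qquad\sum_j|\nabla^mr_j|=O(\ell^{1-m}).
\]
The Gaussian vector $(\nabla^m\beta_t)_{m<t\le T}$ thus has expected squared norm at most $(1+o(1))T\kappa^2\ell^{1-2m}A_m$. Its covariance has operator norm $O(\kappa^2\ell^{2-2m})$, which is smaller by a factor of order $\ell/T$. The variance of the squared norm is at most twice the product of these two quantities. By \eqref{calib} and Chebyshev's inequality, $T^{2m-1}\|\nabla^m\beta\|^2\le(L')^2+o_p(1)$. Therefore $Q(\beta\in\mathcal A_T)\to1$.

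\emph{The law of the data.} The recursion gives $\sigma\xi_{t+1}=\xi_t-\kappa y_t^0$, that is, $\nabla\xi_{t+1}=(1-\sigma)\xi_{t+1}-\kappa y^0_t$. Hence
\[
y_t=\Big(y_t^0+\kappa\sum_{j\ge1}r_jy^0_{t-j}\Big)+(1-\sigma)\Big(\eta_t-\sum_{j\ge1}r_j\xi_{t-j+1}\Big).
\]
Over $t\le T$, the second term has expected squared norm $O(T\kappa^2(1+\kappa\ell^2))=o(1)$. The first term has covariance matrix $I_T+\kappa R+\kappa^2R_2$. Here $R_{st}=r_{|t-s|}1\{s\ne t\}$ and $(R_2)_{st}=\sum_{j\ge1}r_jr_{j+|t-s|}$. We have
\[
\|\kappa R\|_{\rm op}=O(\kappa\ell)\to0,\qquad\tfrac12\|\kappa R\|_F^2\sim T\kappa^2\ell A_0=(u')^2,\qquad
\|\kappa^2R_2\|_F=O(\sqrt T\kappa^2\ell^{3/2})\to0 .
\]
By Lemma \ref{lem:gauss}(b), $y\sim N(0,I_T+\Delta)$ with $\|\Delta\|_{\rm op}\to0$ and $\frac12\|\Delta\|_F^2\to(u')^2$.

Let $\Delta$ have eigenvalues $\mu_i$, and let $\tilde y_i$ be the coordinates of $y$ in its eigenbasis. The log-likelihood ratio against $N(0,I_T)$ is $\frac12\sum_i\{\mu_i\tilde y_i^2/(1+\mu_i)-\log(1+\mu_i)\}$. By Lyapunov's theorem it converges to $N(-(u')^2/2,(u')^2)$ under the null and to $N((u')^2/2,(u')^2)$ under $Q$. The Neyman--Pearson lemma gives $\liminf Q(\text{accept})\ge\Phi(z_q-u')$. Letting $u'\downarrow u$ proves (i).
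\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Let $\Gamma$ be the $T\times T$ matrix with $\Gamma_{ts}=k_{t-s}$ for $1\le t-s\le N$ and zeros elsewhere. By Lemma \ref{lem:r}, $|k_j|\le C\ell^{-1}e^{-cj/\ell}$, so $\|\Gamma\|_{\rm op}\le C$. Also $\omega_T^2\sim TA_0/(\theta^2\ell)$, and \eqref{calib} gives
\begin{equation}\label{signal}
\frac{T\rho_T^2}{\omega_T}\to\frac{u\theta}{A_0}=\frac{2m}{2m-1}\,u .
\end{equation}
Put $d_t=\beta_t-\bar y$, so that $y_t-\bar y=d_t+\eps_t$ and
\begin{equation}\label{expand}
S_T=\eps'\Gamma\eps+d'\Gamma'd+\eps'\Gamma d+\eps'\Gamma'd .
\end{equation}
Under every $P\in\mathcal G$ the errors are i.i.d.\ $N(0,1)$. The form $\eps'\Gamma\eps$ has mean zero, variance $\|\Gamma\|_F^2\sim\omega_T^2\to\infty$, and a matrix of bounded norm. So $\eps'\Gamma\eps/\omega_T$ converges in law to $N(0,1)$. If $\beta$ is constant, then $d_t=-\bar\eps$ and the other three terms in \eqref{expand} are $O_p(1)$. This gives the limiting size.

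The remaining bounds hold on the event $\{\beta\in\mathcal A_T\}$, uniformly over $P\in\mathcal G$. On this event
\[
\|d\|^2\ge T\rho_T^2\ge cT^{1/(4m)},\qquad\|\nabla^md\|\le LT^{1/2-m}=O(\ell^{-m}).
\]

\emph{Step 1: interpolation.} Let $n=\lceil\ell\log^2T\rceil$. On an interval $I$ of $n$ dates, let $f$ be the polynomial that agrees with $d$ at the first $m$ dates. Below, differences are taken within $I$. Repeated summation gives $\|\nabla^i(d-f)\|_I\le Cn^{m-i}\|\nabla^md\|_I$ for $0\le i<m$, and $\max_I|d-f|\le Cn^{m-1/2}\|\nabla^md\|_I$. In particular $\|f\|_I\le\|d\|_I+Cn^m\|\nabla^md\|_I$. Apply Lemma \ref{lem:poly}(a) to $f$. Then cover the sample by such intervals, with bounded overlap, so that any $m$ consecutive dates lie in one of them. Since $n^m\|\nabla^md\|=O(\log^{2m}T)=o(\|d\|)$, we obtain
\begin{equation}\label{interp}
\|\nabla^id\|\le Cn^{-i}\|d\|\quad(1\le i<m),\qquad\max_t|d_t|\le Cn^{-1/2}\|d\| .
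\end{equation}

\emph{Step 2: the forward average.} Call $s$ \emph{interior} if $m\le s\le T-N$. For such $s$, \eqref{newton} and $\sum_jk_j=1$ give
\[
(\Gamma'd)_s=\sum_{j=1}^Nk_jd_{s+j}=d_s+g_s+h_s,\qquad g_s=\sum_{i=1}^{m-1}\pi_i\nabla^i\beta_s,\qquad h_s=\sum_{v=1}^N\psi_v\nabla^m\beta_{s+v},
\]
where
\[
\pi_i=\sum_{j=1}^Nk_j\binom{j+i-1}{i}=O(\ell^i),\qquad\psi_v=\sum_{j=v}^Nk_j\binom{j-v+m-1}{m-1}.
\]
Set $g_s=h_s=0$ at the other dates. Note that $g_s$ is $\cF_{s-1}$-measurable.

We have $|\psi_v|\le C\ell^{m-1}e^{-cv/\ell}$. By Lemma \ref{lem:r}, $\ell^{1-m}\psi_{\lceil x\ell\rceil}\to-r^{(m)}(x)/\theta$ for each $x>0$. Dominated convergence gives
\begin{equation}\label{psi}
\sum_v|\psi_v|=O(\ell^m),\qquad\|\psi\|^2\sim\ell^{2m-1}A_m/\theta^2 .
\end{equation}
Thus $\|h\|=O(1)$, and $\|g\|\le C(\ell/n)\|d\|$ by \eqref{interp}. There are at most $N+m$ non-interior dates. On them, $\Gamma'd-d$ has norm at most $C\sqrt{N/n}\,\|d\|$, again by \eqref{interp}. Hence $\|\Gamma'd-d\|=o(\|d\|)$, and
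\begin{equation}\label{quad}
d'\Gamma'd=(1+o(1))\|d\|^2 .
\end{equation}

\emph{Step 3: the term that looks ahead.} We have $\eps'h=\sum_{t>m}\chi_t\nabla^m\beta_t$, where $\chi_t$ is the sum of $\psi_{t-s}\eps_s$ over interior $s$ with $1\le t-s\le N$. The Gaussian vector $\chi$ has $E\|\chi\|^2\le T\|\psi\|^2$. Its covariance has operator norm at most $(\sum_v|\psi_v|)^2=o(T\|\psi\|^2)$. So $\|\chi\|\le(1+o_p(1))\sqrt T\|\psi\|$. By the Cauchy--Schwarz inequality, \eqref{psi} and \eqref{ell},
\begin{equation}\label{ahead}
\frac{|\eps'h|}{\omega_T}\le(1+o_p(1))\,LT^{1/2-m}\ell^m\sqrt{A_m/A_0}=\frac{u}{2m-1}+o_p(1).
\end{equation}

\emph{Step 4: the other cross terms.} Let $\eps^\circ$ equal $\eps$ at non-interior dates and zero elsewhere. Let $\Lambda$ be $\Gamma$ plus the diagonal matrix that indicates the interior dates. Then
\[
\eps'\Gamma d+\eps'\Gamma'd=\eps'h+d'\Gamma\eps^\circ+\eps'(\Lambda d+g).
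\]
Since $E\|\Gamma\eps^\circ\|^2\le(N+m)\sum_jk_j^2=O(\log T)$, we have $d'\Gamma\eps^\circ=o_p(\|d\|^2)$.

The last term would be a martingale if $d$ did not involve $\bar y$. For $a\in\mathbb R$, let $v(a)=\Lambda\{\beta-(\beta_1+a)\mathbf 1\}+g$. Each $v_t(a)$ is $\cF_{t-1}$-measurable because $\Lambda$ is lower triangular. Also $\Lambda d+g=v(a^*)$ with $a^*=-d_1$, so $|a^*|\le\|d\|$. For real $\lambda$, the variable $\exp\{\lambda\eps'v(a)-\lambda^2\|v(a)\|^2/2\}$ has mean one. Take $\lambda=\pm1/\log T$ and use a union bound. With probability $1-O(1/T)$,
\[
|\eps'v(i/T)|\le\frac{\|v(i/T)\|^2}{2\log T}+\log T\,\{\log T+2\log(1+|i|)\}\qquad\text{for all }i\in\mathbb Z .
\]
Take $i=\lfloor Ta^*\rfloor$. Then $|i|\le T\|d\|+1$, $\|v(i/T)-v(a^*)\|\le CT^{-1/2}$, and $\|v(i/T)\|\le C\|d\|$. Since $\|\eps\|=O_p(\sqrt T)$ and $\|d\|$ grows at least as a power of $T$, it follows that $\eps'(\Lambda d+g)=o_p(\|d\|^2)$.

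\emph{Step 5: conclusion.} Combine Step 4 with \eqref{signal}, \eqref{expand}, \eqref{quad} and \eqref{ahead}. On $\{\beta\in\mathcal A_T\}$,
\[
\frac{S_T}{\omega_T}\ge\frac{\eps'\Gamma\eps}{\omega_T}+\frac{2m}{2m-1}\,u-\frac{u}{2m-1}-o_p(1)=\frac{\eps'\Gamma\eps}{\omega_T}+u-o_p(1).
\]
Hence $\limsup_T\sup_{P\in\mathcal G}P(\text{accept},\ \beta\in\mathcal A_T)\le\Phi(z_q-u)$. Part (i) gives the reverse inequality.
\end{proof}

\end{document}
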